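# Optimal Anytime Estimation with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

An anytime estimator reads trials with an unknown common mean and must stay within a shrinking margin $\epsilon_t$ of that mean at all times $t$. For independent Bernoulli trials of variance $\sigma^2$, the best margin is about $\sqrt{2\sigma^2\ln\ln t/t}$. We determine how far the independence assumption can be weakened, with lower bounds against all estimators whose failure probability is below $1/2$.

If the degree of independence grows like $\kappa\ln\ln t$, the best asymptotic margin is multiplied by an explicit constant, which equals 1 exactly when $\kappa\ge1$. For $k$-wise independent trials with fixed $k\ge2$, a series test decides which nonincreasing margins can be met from some time on. For uncorrelated real trials of variance at most $\sigma^2$, we give an exactly optimal randomized estimator: the least failure probability of a nonincreasing margin is $\frac12\sum_t\sigma^2/(t(t+1)\epsilon_t^2)$, whenever this is at most $1/2$. In that range, the formula is asymptotically exact for pairwise and 3-wise independent Bernoulli trials as the margin becomes small.

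## 1 Introduction

A Monte Carlo or data stream algorithm often has to estimate a number $\mu$ from trials $X_1,X_2,\ldots$ of mean $\mu$, without being told when its answer will be used. It must then act as an *anytime* estimator: its successive outputs $\hat\mu_t$ should satisfy

$$\Pr[\,\forall t:\ |\hat\mu_t-\mu|\le\epsilon_t\,]\ge1-\delta .$$

For bounded i.i.d. trials, Gavaldà [9] gave such an estimator with $\epsilon_t$ asymptotically within any factor greater than 1 of $\sqrt{2\sigma^2\ln\ln t/t}$. Its estimate is the observed frequency. He pointed out that a claim of optimality has to cover all other estimates too, and gave a lower bound of this kind for Bernoulli trials. The price of being anytime is thus a factor $\ln\ln t$ in the number of trials.

Trials generated by a hash function or from a short seed are often only $k$-wise independent. For a single time and constant $\delta$ this costs little, since Chebyshev's inequality needs only pairwise independence. We show that anytime estimation is much more sensitive. The following statements concern Bernoulli trials and $\delta<1/2$, except where noted.

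- The margin of [9] keeps its leading constant under $\ln\ln t$-wise independence. Under $\kappa\ln\ln t$-wise independence with $\kappa<1$, no estimator keeps it, and we find the best constant for every $\kappa$.
- For fixed $k\ge2$ and $d=\lfloor k/2\rfloor$, a nonincreasing margin can be met from some time on if and only if $\sum_t t^{-1}(t\epsilon_t^2)^{-d}$ converges. The price of being anytime rises to $(\ln t)^{1/d+o(1)}$.
- For $k=2,3$ the frequency is the wrong estimate. A randomly shifted average of past frequencies has asymptotically the least failure probability for small margins. Over uncorrelated real trials with a given variance bound, it is exactly optimal.

The key ingredient is a way of generating $k$-wise independent bits backwards in time. It hides in one sequence many disjoint events, one pair for each time scale, on which the *entire* history seen so far comes from a wrong mean. Their probabilities add, so a union bound over scales is tight against every estimator.

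Section 2 gives the definitions and reviews earlier work. Section 3 proves deviation bounds for the frequency and derives a Law of the Iterated Logarithm under limited independence. Section 4 presents the estimator for uncorrelated trials and proves it optimal. Section 5 contains the lower bounds for Bernoulli variables, and Section 6 lists open questions. All lemmas are proved in the Appendix.

## 2 Estimators and Previous Results

Write $S_t=X_1+\cdots+X_t$, and call $\bar X_t=S_t/t$ the *frequency*. For Bernoulli trials, $\mu=p=1-q$.

**Definition 1** *A margin is a nonincreasing sequence $\epsilon=(\epsilon_t)_{t\ge N}$ of positive numbers, and $N$ is its starting time. An anytime estimator outputs at each time $t\ge N$ a measurable function $\hat\mu_t$ of $X_1,\ldots,X_t$ and of an independent random seed. It fails if $|\hat\mu_t-\mu|>\epsilon_t$ for some $t\ge N$. For a class $\mathcal P$ of trial sequences,*

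$$\delta^*(\mathcal P,\epsilon)=\inf_{\text{estimators}}\ \sup_{\mathcal P}\ \Pr[\,\text{the estimator fails}\,].$$

**Definition 2** *Let $k(t)\ge2$ be a nondecreasing integer function. A finite set $A$ of indices is $k$-sparse if $|A\cap[1,t]|\le k(t)$ for all $t$. The trials are $k$-wise independent if $(X_i)_{i\in A}$ are independent for every $k$-sparse $A$.*

We use three classes.

- $\mathcal U(\sigma)$ consists of the uncorrelated real trials with a common mean and variances at most $\sigma^2$.
- $\mathcal I_k(\sigma)$ consists of the $k$-wise independent, $[0,1]$-valued members of $\mathcal U(\sigma)$.
- $\mathcal B_k(J)$ consists of the $k$-wise independent Bernoulli trials with a common mean $p\in J$.

For Bernoulli trials, $J\subset(0,1)$ is a closed interval of positive length $|J|$, and $\sigma^2=\max_{p\in J}pq$. Thus $\mathcal B_k(J)\subseteq\mathcal I_k(\sigma)\subseteq\mathcal U(\sigma)$.

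Remarks:

- For constant $k$, Definition 2 is the usual one. For growing $k$, our upper bounds use only that any $k(m)$ trials from time $m$ on are independent. Asking this of any $k(t)$ of the first $t$ trials would amount to full independence when $k$ is unbounded.
- Monotonicity of the margin is no restriction, since an estimator can repeat an earlier output. Raising $N$ cannot increase $\delta^*$.
- The margins in [9] are multiplicative and depend on the data, whereas ours are additive and fixed. Our lower bounds hold however short $J$ is, so they constrain such estimators too. If one is, with probability $1-\delta$, both correct and at least as precise as $\epsilon$ throughout $\mathcal B_k(J)$, then $\delta\ge\delta^*$.

The closest known results are these.

1. For independent trials, anytime bounds go back to Darling and Robbins [4]. Howard et al. [11] give a general martingale treatment. Lower bounds of order $\sqrt{\ln\ln t/t}$ are due to Farrell [7], Gavaldà [9], and Duchi and Haque [6].
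2. At a single time, tail bounds under $k$-wise independence are given in [1, 16], and tail lower bounds by Derksen et al. [5]. Benjamini, Gurel-Gurevich and Peled [2] relate extremal $k$-wise independent bits to the classical moment problem, as we also do.
3. For uncorrelated trials, the Rademacher–Menshov inequality gives $E\max_{t\le n}|S_t-t\mu|^2=O(\sigma^2n\ln^2n)$. Narayanan [15] constructs 3-wise independent fair bits for which this maximum has mean $\Omega(\sqrt n\ln n)$. With 4-wise independence the logarithm disappears. Other unusual $k$-wise independent walks appear in [3]. Móricz [14] showed that a second averaging removes the logarithm from the strong law for orthogonal variables.

These results leave two gaps. The lower bounds in (1) do not detect any cost of dependence. Those in (2) and (3) concern the sums $S_t$, and do not say whether another estimate can do better.

We fill both gaps in terms of the following quantities:

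$$V(\epsilon)=\sum_{t\ge N}\frac{\sigma^2}{t(t+1)\epsilon_t^2},\qquad V_d(\epsilon)=\sum_{t\ge N}\frac1{t\,(t\epsilon_t^2)^d},\qquad c(\kappa)=\max_{u\ge0}\frac{1+e^{2u}}2\,(1-\kappa u).$$

The first governs uncorrelated trials, the second fixed $k$, and the third $k(t)\sim\kappa\ln\ln t$ with $0<\kappa<\infty$. In the last case we use the margins

$$\epsilon^{\lambda,N}=\Big(\sqrt{2\lambda\sigma^2\ln\ln t/t}\Big)_{t\ge N},\qquad\lambda>0,\ N\ge16 .$$

## 3 Large Deviation Bounds under Limited Independence

### 3.1 Preliminaries

For $z\ge0$ and $k>0$, define

$$I(z,k)=\min_{u\ge0}\Big(\frac z{1+e^{2u}}+ku\Big).$$

This function is nondecreasing in both arguments and homogeneous of degree one. It is concave, and hence continuous for $z,k>0$. Directly from the definitions,

$$I(2\lambda,\kappa)-1\ \text{ has the sign of }\ \lambda-c(\kappa).\tag{1}$$

Since $2/(1+e^{2u})=1-\tanh u$ and $\tanh u\le u$, we have $I(2\lambda,\lambda)=\lambda$. Also $c(\kappa)\ge1$, with equality if and only if $\tanh u\le\kappa u$ for all $u\ge0$. Therefore

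$$c(\kappa)=1\iff\kappa\ge1 .$$

Below the threshold the constant grows quickly. For example, $c(1/2)\approx2.64$.

We need three lemmas. The first is a standard chaining bound (compare [15]).

**Lemma 3** *Let $d\ge2$, and let $Y_1,\ldots,Y_n\in[-1,1]$ be centered and $2d$-wise independent. Then $E\max_{t\le n}|Y_1+\cdots+Y_t|^{2d}\le(80dn)^d$.*

The next two show that $I(x^2,k)$ replaces the Gaussian exponent $x^2/2$ when only $k$ moments are prescribed.

**Lemma 4** *Let $n$ be large in terms of $\sigma$, let $1\le d\le\sqrt{\ln n}$, and let $x\ge2\sqrt d$. Let $Y$ be a sum of at most $n$ centered, $2d$-wise independent variables in $[-1,1]$, each of variance at most $\sigma^2$. Then*

$$\Pr[\,|Y|\ge x\sigma\sqrt n\,]\le11\sqrt d\;e^{-I(x^2,2d)}.$$

For an integer $\Gamma\ge2$, take a uniformly random binary string of length $\Gamma n$ with $y\Gamma n$ ones. Let $H(n,y,\Gamma)$ be the law of the number of ones in its first $n$ positions. Let $H(n,y,\infty)$ be the binomial law with parameters $n$ and $y$.

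**Lemma 5** *Fix $\xi\in(0,1/2)$ and let $n$ be large in terms of $\xi$. Let $y\in[\xi,1-\xi]$ and $2\le k\le\ln n$, and let $a$ be an integer with $|a-ny|\le\xi n$. Put*

$$\tau^2=ny(1-y)(1-1/\Gamma),\qquad x=|a-ny|/\tau .$$

*Some law on the support of $H(n,y,\Gamma)$ has the same first $k$ moments and gives $a$ probability at least $1/K$, where one may take*

1) *$K=400k^2(1+x)\,e^{I(x^2,k)}$, if $x\le\ln n$;*

2) *$K=C_k(1+x)^{2\lfloor k/2\rfloor}$ in all cases, with $C_k$ depending only on $k$.*

To *fill* a block of $m$ trials with $T$ ones means to choose their positions uniformly, independently of other blocks. Then $b$ given positions all hold ones with probability

$$\frac{T(T-1)\cdots(T-b+1)}{m(m-1)\cdots(m-b+1)},\tag{2}$$

which is a polynomial of degree $b$ in $T$. Bits are $k$-wise independent with mean $p$ exactly when $E\prod_{i\in A}X_i=p^{|A|}$ for all $k$-sparse $A$. So (2) reduces independence to a condition on the moments of block sums.

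### 3.2 Bounds for All Partial Sums

**Theorem 6** *Let $k\ge4$ be constant and $d=\lfloor k/2\rfloor$. On $\mathcal I_k(\sigma)$, for every margin $\epsilon$, the frequency fails with probability at most $2(640d)^d\,V_d(\epsilon)$.*

**Theorem 7** *Let $k(t)\sim\kappa\ln\ln t$ and $\lambda>c(\kappa)$. With margin $\epsilon^{\lambda,N}$, the failure probability of the frequency tends to $0$ as $N\to\infty$, uniformly on $\mathcal I_k(\sigma)$.*

**Proof of Theorem 6.** Let $n=2^jN$. A failure in $[n,2n)$ implies $\max_{t\le2n}|S_t-t\mu|>n\epsilon_{2n}$. By Lemma 3, this has probability at most $(160d)^d(n\epsilon_{2n}^2)^{-d}$. The terms of $V_d$ with $2n\le t<4n$ add up to at least $\frac12(4n\epsilon_{2n}^2)^{-d}$. Now sum over $j\ge0$. ∎ (Theorem 6)

**Proof of Theorem 7.** Fix $\lambda'\in(c(\kappa),\lambda)$ and a small $\gamma>0$, and let $n_j=\lceil(1+\gamma)^j\rceil$. For large $j$, write $n=n_j$, $L=\ln\ln n$ and $m=\lceil n^{1/3}\rceil$. Note that $k(m)\sim\kappa L$.

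Apply Lemma 4 to the trials in $(m,n]$, with $x=\sqrt{2\lambda'L}$ and $d=\lfloor\min\{k(m)/2,\,x^2/4\}\rfloor$. It gives

$$\Pr\big[\,|S_n-n\mu|>\sigma\sqrt{2\lambda'nL}+m\,\big]\le(\ln n)^{-\beta+o(1)},\qquad\beta=I(2\lambda',\min\{\kappa,\lambda'\}).$$

If $\kappa\le\lambda'$, then $\beta>1$ by (1). Otherwise $\beta=\lambda'>1$.

Next let $d'=\lfloor k(n)/2\rfloor$. By Lemma 3,

$$\max_{n\le t\le n_{j+1}}|S_t-S_n-(t-n)\mu|\le\sqrt{80e^{4/\kappa}d'(n_{j+1}-n)}$$

except with probability $e^{-4d'/\kappa}=(\ln n)^{-2+o(1)}$. The right side is $O(\sqrt{\gamma nL})$, with a constant depending only on $\kappa$.

For small $\gamma$ and large $j$, the two thresholds add up to at most $\sigma\sqrt{2\lambda nL}$. Outside the two exceptional events there is then no failure in $[n_j,n_{j+1}]$. Both probability bounds are summable in $j$ and uniform over the class. ∎ (Theorem 7)

### 3.3 Special Case: The Law of the Iterated Logarithm

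**Theorem 8** *Let $k(t)\sim\kappa\ln\ln t$. Every sequence in $\mathcal I_k(\sigma)$ satisfies, almost surely,*

$$\limsup_{t\to\infty}\frac{|S_t-t\mu|}{\sqrt{2\sigma^2t\ln\ln t}}\le\sqrt{c(\kappa)}.$$

*For every $p\in(0,1)$ and $\sigma^2=pq$, some $k$-wise independent Bernoulli sequence of mean $p$ attains equality almost surely.*

**Proof.** The inequality follows from Theorem 7. For equality, let $n_j=j!$ and $m_j=n_j-n_{j-1}$, and put

$$a_j(\lambda)=\big\lceil m_jp+\sqrt{2\lambda pq\,m_j\ln\ln m_j}\,\big\rceil .$$

Apply Lemma 5(1) to $H(m_j,p,\infty)$ at this point, with $k(n_j)$ moments. For fixed $\lambda<c(\kappa)$ we get $K=(\ln n_j)^{I(2\lambda,\kappa)+o(1)}$, so $K\le\ln n_j$ for large $j$. The last inequality therefore also holds along some sequence $\lambda_j\to c(\kappa)$.

Draw the sums of the blocks $(n_{j-1},n_j]$ independently from these laws and fill the blocks, leaving the finitely many initial trials i.i.d. A $k$-sparse set meets block $j$ in at most $k(n_j)$ points, so by (2) the trials are $k$-wise independent.

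Since $\sum_j1/\ln n_j=\infty$, the Borel–Cantelli lemma shows that infinitely many blocks have sum $a_j(\lambda_j)$. By the first part, the earlier blocks contribute a deviation $o(\sqrt{n_j\ln\ln n_j})$. ∎

So the threshold for the upper half of the classical law is $\ln\ln t$-wise independence. Markov's inequality applied to a single moment would have required $2\ln\ln t$.

## 4 An Anytime Estimator for Uncorrelated Trials

Theorem 6 is false for $k\le3$. Combine Narayanan's example with the Rademacher–Menshov and Paley–Zygmund inequalities: for any margin $o(\ln t/\sqrt t)$ and any $N$, the frequency can fail with probability bounded away from zero.

The estimator in Figure 1 handles margins as small as $(\ln t)^{1/2+o(1)}/\sqrt t$, with a constant number of arithmetic operations per trial. It averages twice, as in [14], with weights determined by the margin. The idea of gaining a factor 2 by adding noise is due to Huber [12].

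> **procedure** *AveragedFrequency*
>
> 1. Input the margin $(\epsilon_t)_{t\ge N}$.
> 2. Draw $U$ once, from the density $1-|u|$ on $[-1,1]$.
> 3. Read $X_1,\ldots,X_{N-1}$, and set $M:=0$ and $B:=0$.
> 4. For $t=N,N+1,\ldots$:
>    - read $X_t$ and update $\bar X_t$;
>    - set $M:=M+(\epsilon_t^{-2}-B)\bar X_t$, and then $B:=\epsilon_t^{-2}$;
>    - output $M/B+U\epsilon_t$.

Figure 1: The optimal estimator for uncorrelated trials

**Theorem 9** *For every margin $\epsilon$, the procedure in Figure 1 fails with probability at most $V(\epsilon)/2$ on $\mathcal U(\sigma)$. Conversely, $\delta^*(\mathcal U(\sigma),\epsilon)\ge\min\{V(\epsilon),1\}/2$. Hence, for $\delta<1/2$, the margin can be met with failure probability at most $\delta$ if and only if*

$$\sum_{t\ge N}\frac{\sigma^2}{t(t+1)\epsilon_t^2}\le2\delta .$$

For comparison, the Hájek–Rényi inequality [10] assumes independent trials and nondecreasing $t\epsilon_t$. Its bound for the frequency is $\sigma^2/(N\epsilon_N^2)+\sum_{t>N}\sigma^2/(t\epsilon_t)^2$, which is at least $V(\epsilon)$.

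The converse uses two lemmas. The first is a two-point argument carried out at many times at once. We call its events *decoys*.

**Lemma 10** *Fix an interval $J$. For finitely many $j$, let $n_j\ge N$, $h_j>\epsilon_{n_j}$ and $\pi_j\ge0$, and let $Q_{j,y}$ be laws of $n_j$ trials that depend measurably on $y$. Suppose that for each $\mu\in J$ some sequence in $\mathcal P$ with mean $\mu$ admits pairwise disjoint events $E_j^+,E_j^-$ such that*

- *$\Pr[E_j^\pm]\ge\pi_j$, and*
- *given $E_j^\pm$, the first $n_j$ trials have law $Q_{j,\mu\pm h_j}$.*

*Then $\delta^*(\mathcal P,\epsilon)\ge\sum_j\pi_j(1-2h_j/|J|)$.*

The second builds decoys from Helmert's classical orthogonal basis.

**Lemma 11** *Let $0=n_0<n_1<\cdots<n_r$ and $m_i=n_i-n_{i-1}$. Put $\omega_j=1/n_j-1/n_{j+1}$ for $j<r$, and $\omega_r=1/n_r$. Given $v,h_1,\ldots,h_r>0$, define*

$$W=v\sum_j\frac{\omega_j}{h_j^2},\qquad\theta=\min\{1,1/W\},\qquad\pi_j=\frac{\theta v\,\omega_j}{2h_j^2},$$

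*so that $\sum_j\pi_j=\min\{W,1\}/2$. There is a symmetric random vector $D\in\mathbb R^r$ such that*

1) *its coordinates are uncorrelated, with variances $\theta vm_i$;*

2) *$|D_i|\le\max\{m_i,n_{i-1}\}\cdot\max_jh_j$;*

3) *on pairwise disjoint events $E_j^\pm$ of probability $\pi_j$ each, $D_i=\pm h_jm_i$ for all $i\le j$.*

**Proof of Theorem 9.** Let $w_N=\epsilon_N^{-2}$ and $w_s=\epsilon_s^{-2}-\epsilon_{s-1}^{-2}\ge0$ for $s>N$. Put $Y_s=\bar X_s-\mu$. Since $\sum_{s=N}^tw_s=\epsilon_t^{-2}$, the output satisfies

$$\frac{\hat\mu_t-\mu}{\epsilon_t}=U+\epsilon_t\sum_{s=N}^tw_sY_s .$$

Define $R_\pm\ge0$ by $R_\pm^2=\sum_{s\ge N}w_s\max\{\pm Y_s,0\}^2$. By Cauchy–Schwarz, the last term of the display lies in $[-R_-,R_+]$ for all $t$. A failure therefore requires $U>1-R_+$ or $U<-1+R_-$.

We have $\Pr[U>1-z]\le z^2/2$ for all $z\ge0$, and $U$ is symmetric and independent of the trials. Thus

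$$\Pr[\text{failure}]\le\frac{E[R_+^2+R_-^2]}2\le\frac{\sigma^2}2\sum_{s\ge N}\frac{w_s}s=\frac{\sigma^2}2\sum_{s\ge N}w_s\sum_{t\ge s}\frac1{t(t+1)}=\frac{V(\epsilon)}2 .$$

For the converse, fix $r\ge N$ and $\lambda>1$. Use Lemma 11 with $n_j=j$ and $v=\sigma^2$, taking $h_j=\lambda\epsilon_j$ for $j\ge N$ and $h_j=h$ for $j<N$. Let $X_i=\mu+D_i$ for $i\le r$ and $X_i=\mu$ afterwards. This sequence is in $\mathcal U(\sigma)$, and on $E_j^\pm$ its first $j$ trials all equal $\mu\pm h_j$.

Lemma 10, with arbitrarily long $J$, gives $\delta^*\ge\sum_{j=N}^r\pi_j$. As $h\to\infty$, the omitted $\pi_j$ tend to zero. Moreover,

$$W\ge\lambda^{-2}\sum_{t=N}^r\frac{\sigma^2}{t(t+1)\epsilon_t^2}.$$

Let $h\to\infty$, then $\lambda\to1$ and $r\to\infty$. ∎ (Theorem 9)

## 5 Lower Bounds for Bernoulli Variables

The trials in the last proof need not be identically distributed or pairwise independent. We now match all three upper bounds with Bernoulli trials.

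**Theorem 12** *For every $J$ and $\alpha>0$ there are $N_0$ and $\epsilon_0>0$ such that every margin with $N\ge N_0$ and $\epsilon_N\le\epsilon_0$ satisfies*

$$\delta^*(\mathcal B_2(J),\epsilon)\ge\delta^*(\mathcal B_3(J),\epsilon)\ge(1-\alpha)\,\frac{\min\{V(\epsilon),1\}}2 .$$

**Theorem 13** *Let $k\ge2$ be constant and $d=\lfloor k/2\rfloor$. There are $N_0$ and $c_0,\epsilon_0>0$, depending on $k$ and $J$, such that*

$$\delta^*(\mathcal B_k(J),\epsilon)\ge c_0\min\{V_d(\epsilon),1\}$$

*whenever $N\ge N_0$ and $\epsilon_N\le\epsilon_0$. Moreover, every margin with $V_d(\epsilon)=\infty$ has $\delta^*(\mathcal B_k(J),\epsilon)\ge1/2$.*

**Theorem 14** *Let $k(t)\sim\kappa\ln\ln t$ and $\lambda<c(\kappa)$. Then $\delta^*(\mathcal B_k(J),\epsilon^{\lambda,N})\ge1/2$ for every $J$ and every $N\ge16$.*

Theorems 7 and 14 identify $c(\kappa)$ as the optimal constant. Theorems 6, 9 and 13 give the series test.

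**Corollary 15** *Let $k\ge2$ be constant, $d=\lfloor k/2\rfloor$ and $0<\delta<1/2$. A margin can be met on $\mathcal B_k(J)$ with failure probability at most $\delta$, after raising its starting time if necessary, if and only if $V_d(\epsilon)<\infty$. In particular,*

$$\epsilon_t=t^{-1/2}\big(\ln t\,(\ln\ln t)^b\big)^{1/(2d)}$$

*can be met from some time on if and only if $b>1$.*

**Proof of Theorem 12.** The plan is to use Lemma 11 for block sums, correct their moments by rare events, and round them to integers.

Fix a small $\eta>0$. Choose a subinterval $J'\subseteq J$ on which $pq\ge(1-\eta)\sigma^2$, and let $p\in J'$. Use Lemma 11 with

$$n_1=N,\qquad n_{j+1}=\lceil(1+\eta)n_j\rceil,\qquad h_j=(1+\eta)\epsilon_{n_j},\qquad v=(1-2\eta)\sigma^2 .$$

Then $m_i\ge\eta N$ and $|D_i|\le h_1m_i/\eta$. Implied constants below depend only on $J$ and $\eta$.

*Correction.* Put

$$s_i=m_i(pq-\theta v)-\tfrac13,\qquad u_i=m_ipq(q-p),\qquad\beta_i=m_i^{-1/2}.$$

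For large $N$ we have $\eta\sigma^2m_i/2\le s_i\le m_i$. Let $C_1,\ldots,C_r$ be independent of each other and of $D$. With probability $1-\beta_i$, let $C_i=0$. Otherwise draw $C_i$ from the centered law on the two roots of $z^2-(u_i/s_i)z-s_i/\beta_i$. The first three moments of $C_i$ are then $0,s_i,u_i$, and $|C_i|=O(m_i^{3/4})$.

*Rounding.* Given $z=a+u$ with $a$ an integer and $0\le u<1$, round it to $a-1$, $a$, $a+1$ or $a+2$ with the cubic B-spline probabilities

$$\frac{(1-u)^3}6,\qquad\frac{3u^3-6u^2+4}6,\qquad\frac{-3u^3+3u^2+3u+1}6,\qquad\frac{u^3}6 .$$

Direct expansion shows that the rounding error has first three moments $0,1/3,0$, whatever $z$ is. Obtain $T_i$ by rounding the numbers $m_ip+D_i+C_i$ independently. For large $N$ and small $\epsilon_N$, we have $0\le T_i\le m_i$. Fill block $(n_{i-1},n_i]$ with $T_i$ ones, and continue after $n_r$ with independent trials of mean $p$.

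*Independence.* Up to order 3, the joint moments of the $T_i$ are the same as if the rounding errors were independent of $(D,C)$. Central moments of orders 2 and 3 add over independent vectors, and $D$ is symmetric. Hence $T_i$ has mean $m_ip$, variance $m_ipq$ and third central moment $m_ipq(q-p)$, and all mixed central moments of orders 2 and 3 vanish. These are the moments of independent binomials, so by (2) the trials are 3-wise independent.

*Decoys.* On $E_j^\pm\cap\{C=0\}$, the first $j$ blocks are obtained by rounding the numbers $m_i(p\pm h_j)$ and filling. Their law depends only on $j$ and $p\pm h_j$. Lemma 10 gives

$$\delta^*\ge\Big(1-\sum_i\beta_i\Big)\Big(1-\frac{2h_1}{|J'|}\Big)\frac{\min\{W,1\}}2,\qquad\text{where }\sum_i\beta_i=O(N^{-1/2}).$$

It remains to compare $W$ with $V$. Let $\Delta_j=1/n_j-1/n_{j+1}$ for all $j\ge1$. For large $N$ we have $\Delta_j\le(1+2\eta)\Delta_{j+1}$, and so

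$$V(\epsilon)\le\sigma^2\sum_j\frac{\Delta_j}{\epsilon_{n_{j+1}}^2}\le(1+2\eta)\,\sigma^2\sum_j\frac{\Delta_j}{\epsilon_{n_j}^2}.$$

Since $\omega_j\ge\Delta_j$,

$$\liminf_{r\to\infty}W\ge\frac{1-2\eta}{(1+\eta)^2(1+2\eta)}\,V(\epsilon).$$

Choose $\eta$ small, then $N_0$ large and $\epsilon_0$ small. ∎ (Theorem 12)

For larger $k$ we generate the partial sums backwards. Fix an integer $\Gamma\ge2$, and let $n_0=0$ and $n_j=\Gamma^{j-1}N$. For independent trials, the law of $S_{n_j}$ given $S_{n_{j+1}}=s$ is $H(n_j,s/n_{j+1},\Gamma)$. Call it the *true law* of step $j$ at $s$. Call a law on its support *admissible* if it has the same first $k(n_{j+1})$ moments.

**Lemma 16** *Draw $S_{n_{r+1}}$ from the binomial law with parameters $n_{r+1}$ and $p$. For $j=r,\ldots,1$, draw $S_{n_j}$ from a law admissible at $S_{n_{j+1}}$, which may depend on all earlier draws. Fill the blocks $(n_{j-1},n_j]$ accordingly, and continue after $n_{r+1}$ with independent Bernoulli trials of mean $p$. The resulting trials are $k$-wise independent with mean $p$.*

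**Lemma 17** *Let $0<\eta<1/2$, and let $h_j>\epsilon_{n_j}$ be nonincreasing with $2h_1\le|J|$. Suppose that for every $j$, every $p\in J$, every integer $s\in[0,n_{j+1}]$ with $|s-pn_{j+1}|\le\sqrt{n_{j+1}/\eta}$, and each sign, some admissible law of step $j$ at $s$ gives probability at least $1/K_j$ to*

$$a_\pm=\lfloor n_j(p\pm h_j)\rfloor .$$

*Then*

$$\delta^*(\mathcal B_k(J),\epsilon)\ge\Big(1-\frac{2h_1}{|J|}\Big)\min\Big\{\frac12-\eta,\ \frac\eta2\sum_j\frac1{K_j}\Big\}.$$

We verify this hypothesis by Lemma 5. Choose $\xi$ with $J\subseteq[2\xi,1-2\xi]$, and put $y=s/n_{j+1}$. Then

$$|y-p|\le(\eta n_j)^{-1/2},\qquad|a_\pm-n_jy|\le n_jh_j+1+\sqrt{n_j/\eta}.\tag{3}$$

For large $N$ and small $h_1$, it follows that $y\in[\xi,1-\xi]$ and $|a_\pm-n_jy|\le\xi n_j$.

**Proof of Theorem 13.** Take $\Gamma=2$ and $h_j=2\epsilon_{n_j}$, and write $b_j=(n_j\epsilon_{n_j}^2)^{-d}$. By (3), the quantity $x$ of Lemma 5 is $O(1+\sqrt{n_j}\,\epsilon_{n_j})$. By part (2) of that lemma, we may take $1/K_j=c'\min\{1,b_j\}$, where $c'>0$ depends only on $k$, $J$ and $\eta$. On the other hand,

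$$V_d(\epsilon)\le\sum_j(n_j\epsilon_{n_{j+1}}^2)^{-d}\le2^d\sum_jb_j .$$

Since $\sum_j\min\{1,b_j\}\ge\min\{1,\sum_jb_j\}$, Lemma 17 with $\eta=1/4$ proves the first claim.

If $V_d(\epsilon)=\infty$, then $\epsilon_t\to0$, and $\sum_j\min\{1,b_j\}$ diverges for every starting time. Raising the starting time cannot increase $\delta^*$, so we may let it tend to infinity in Lemma 17. This gives $\delta^*\ge1/2-\eta$ for every $\eta$. ∎ (Theorem 13)

**Proof of Theorem 14.** Fix $\lambda'\in(\lambda,c(\kappa))$. Choose a closed subinterval $J'\subseteq J$ and an integer $\Gamma$ such that

$$\lambda\sigma^2<\lambda'pq\,(1-1/\Gamma)\qquad\text{for all }p\in J'.$$

Fix $\eta$, and let $h_j=\epsilon_{n_j}+1/n_j$ and $L_j=\ln\ln n_j$. For large $N$, (3) gives $x^2\le2\lambda'L_j$ for all $j$. Also $k(n_{j+1})\sim\kappa L_j$. Lemma 5(1) and (1) now yield

$$K\le(\ln n_j)^{I(2\lambda',\kappa)+o(1)}\le\ln n_j .$$

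Take $K_j=\ln n_j$, so that $\sum_j1/K_j=\infty$. Lemma 17, applied on $J'$, gives

$$\delta^*\ge(1-2h_1/|J'|)(1/2-\eta).$$

As before, let the starting time tend to infinity and then let $\eta\to0$. ∎ (Theorem 14)

## 6 Future Work

We leave two questions open.

First, for fixed $k\ge4$ and small margins we determine the least failure probability only up to a factor depending on $k$ and $J$. An analog of Theorems 9 and 12 would give the exact factor, and would show whether averaging past frequencies still helps.

Second, Theorems 7 and 14 concern only the leading constant. It would be interesting to know how large $k(t)-\ln\ln t$ must be for the lower-order terms of the independent case to survive as well.

## Appendix: Proofs of Lemmas

**Proof of Lemma 3.** A sum of $m$ of the variables has the same $2d$-th moment as under full independence. By convexity, this is at most the corresponding moment for $m$ random signs, and hence at most $(2dm)^d$.

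Every prefix of $[1,n]$ is a disjoint union of dyadic intervals of distinct lengths. At most $n/2^i$ dyadic intervals in $[1,n]$ have length $2^i$. The $L^{2d}$ norm of the maximum is therefore at most

$$\sum_{2^i\le n}(n/2^i)^{1/(2d)}\sqrt{2d\,2^i}\le\sqrt{2dn}\sum_{2^i\le n}(2^i/n)^{1/4}\le\frac{\sqrt{2dn}}{1-2^{-1/4}}\le\sqrt{80dn}.$$

∎ (Lemma 3)

**Proof of Lemma 4.** Add to $Y/(\sigma\sqrt n)$ an independent centered Gaussian, possibly zero, so that the sum $Z$ has variance 1. By symmetry of the Gaussian, the probability to be bounded is at most $2\Pr[|Z|\ge x]$.

Moments of $Z$ up to order $2d$ may be computed under full independence. A variable in $[-1,1]$ has $l$-th cumulant at most $l^{2l}$ in absolute value. So for $3\le l\le2d$, the $l$-th cumulant of $Z$ is at most $(l^2/\sigma)^ln^{-1/2}$ in absolute value. Expanding moments in cumulants shows that the first $2d$ moments differ from the standard Gaussian ones by at most $e^{O(d\ln2d)}n^{-1/2}$.

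Let $P_l$ be the monic Hermite polynomials, given by $P_0=1$, $P_1(z)=z$ and $P_{l+1}=zP_l-lP_{l-1}$. The Gaussian mean of $P_d^2$ is $d!$, and the absolute values of its coefficients sum to $e^{O(d\ln2d)}$. As $d\le\sqrt{\ln n}$, we get $E\,P_d(Z)^2\le2\,d!$ for large $n$.

For real $l\in[0,d]$, let $b(l)=(x+\sqrt{x^2-4l})/2$. This function decreases and satisfies $b(l)=x-l/b(l)$. For $z\ge x$ we have $P_1(z)/P_0(z)\ge b(0)$, and inductively

$$\frac{P_{l+1}(z)}{P_l(z)}\ge x-\frac l{b(l-1)}\ge b(l).$$

By parity, $\ln P_d(z)^2\ge\int_0^d2\ln b(l)\,dl$ whenever $|z|\ge x$.

Put $u(l)=\ln(b(l)/\sqrt l)\ge0$, so that $l=x^2/(4\cosh^2u(l))$. Using $d!\le e\sqrt d\,(d/e)^d$, we obtain for $|z|\ge x$

$$\begin{aligned}
\ln\frac{e\sqrt d\,P_d(z)^2}{d!}&\ge\int_0^d2u(l)\,dl=2d\,u(d)+\int_{u(d)}^\infty\frac{x^2\,du}{2\cosh^2u}\\
&=2d\,u(d)+\frac{x^2}{1+e^{2u(d)}}\ \ge\ I(x^2,2d).
\end{aligned}$$

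Markov's inequality for $P_d(Z)^2$ finishes the proof, since $4e<11$. ∎ (Lemma 4)

**Proof of Lemma 5.** Let $S$ have law $H(n,y,\Gamma)$. Put $Z=(S-ny)/\tau$ and $z_a=(a-ny)/\tau$. The support of $S$ is an integer interval extending at least $\xi n$ on each side of $ny$, so it contains $a$.

It suffices to prove

$$f(z_a)\le K\,Ef(Z)\tag{4}$$

for all real polynomials $f$ of degree at most $k$ that are nonnegative on the support of $Z$. Indeed, by Farkas' lemma, the functional $f\mapsto Ef(Z)-f(z_a)/K$ is then a nonnegative combination of evaluations at points of the support. Adding mass $1/K$ at $z_a$ gives the required law.

*A local estimate.* Write $B_n(i)$ for the binomial probabilities with success probability $y$. The local de Moivre–Laplace theorem [8, Ch. VII] says that $B_n(i)$ is asymptotic to the normal density with the same mean and variance. By Stirling's formula, this is uniform for $y\in[\xi,1-\xi]$ and $|i-ny|\le n^{3/5}$. For finite $\Gamma$,

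$$\Pr[S=i]=\frac{B_n(i)\,B_{(\Gamma-1)n}(y\Gamma n-i)}{B_{\Gamma n}(y\Gamma n)}.$$

So for all $\Gamma$ and large $n$, every point $z=(i-ny)/\tau$ with $|i-ny|\le n^{3/5}$ satisfies

$$\Pr[Z=z]\ge\frac{e^{-z^2/2}}{3\tau}.\tag{5}$$

*A bound on an interval.* Let $1\le R\le1+\ln n$, and let $M=\max_{|z|\le R}|f(z)|e^{-z^2/2}$ be attained at $z_0$. Take a subinterval of $[-R,R]$ of length $1/R$ with endpoint $z_0$. On it, $|z^2-z_0^2|/2\le1$, and hence $|f|\le e|f(z_0)|$.

Markov's polynomial inequality states that $\max|f'|\le(2k^2/\ell)\max|f|$ on an interval of length $\ell$. Thus $|f|\ge|f(z_0)|/2$ on a part of our subinterval of length $\ell_0=1/(4ek^2R)$. For large $n$, this part contains at least $\tau\ell_0/2$ support points. By (5), each has probability at least $e^{-z_0^2/2-1}/(3\tau)$. Therefore $Ef(Z)\ge M\ell_0/(12e)$, and

$$M\le400k^2R\;Ef(Z).\tag{6}$$

*Part 1.* We use a maximum principle for weighted polynomials, in the manner of Mhaskar and Saff [13]. Take $R=1+x$. For $u\ge0$, put $\rho=x/\cosh u\le R$, and consider the entire function

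$$F(\zeta)=\zeta^k\,f\Big(\frac{\rho(\zeta+\zeta^{-1})}2\Big)\exp\Big(-\frac{\rho^2(1+\zeta^2)}4\Big).$$

At $\zeta=e^{i\phi}$ its modulus is $|f(z)|e^{-z^2/2}\le M$, where $z=\rho\cos\phi$. Hence $|F(\pm e^{-u})|\le M$, which reads

$$|f(\pm x)|\le M\exp\Big(\frac{x^2}{1+e^{2u}}+ku\Big).$$

Minimizing over $u$ and applying (6) gives (4).

*Part 2.* Take $R=1$. By (6) and equivalence of norms, all coefficients of $f$ are $O_k(Ef(Z))$. This proves (4) for even $k$.

For odd $k$, let $f_k$ be the coefficient of $z^k$. The support of $Z$ has points of both signs with absolute value at least $\xi n/\tau\ge\max\{1,x\}$. At one such point $z$ we have $f_kz^k\le0\le f(z)$, so $|f_k||z|^k=O_k(|z|^{k-1}Ef(Z))$. It follows that $|f_k|\,x=O_k(Ef(Z))$, and (4) holds with exponent $k-1$. ∎ (Lemma 5)

**Proof of Lemma 10.** Fix an estimator with failure probability at most $\delta$ on $\mathcal P$. Let $e_j(y,\mu)$ be the probability that $|\hat\mu_{n_j}-\mu|>\epsilon_{n_j}$ when the trials have law $Q_{j,y}$. Since the decoys are disjoint, every $\mu\in J$ satisfies

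$$\delta\ge\sum_j\pi_j\big(e_j(\mu+h_j,\mu)+e_j(\mu-h_j,\mu)\big).$$

No number is within $\epsilon_{n_j}$ of both $y-h_j$ and $y+h_j$. Hence $e_j(y,y-h_j)+e_j(y,y+h_j)\ge1$. Integrate the display over $J$, substitute $y=\mu\pm h_j$, and keep only those $y$ for which both $y\pm h_j$ lie in $J$. This gives $\delta|J|\ge\sum_j\pi_j(|J|-2h_j)$. ∎ (Lemma 10)

**Proof of Lemma 11.** Define $g_j\in\mathbb R^r$ by $g_j(i)=m_i$ for $i\le j$, by $g_j(j+1)=-n_j$ if $j<r$, and by $g_j(i)=0$ otherwise. Let $D=\pm h_jg_j$ with probability $\pi_j$ each, and let $D=0$ with the remaining probability. Symmetry and parts 2 and 3 are immediate.

The covariance matrix is $\theta v\sum_j\omega_jg_jg_j^{\mathsf T}$. We have $\sum_{j\ge l}\omega_j=1/n_l$, and $n_{l-1}\omega_{l-1}=m_l/n_l$ for $l\ge2$. So for $i<l$,

$$\sum_j\omega_jg_j(i)g_j(l)=\frac{m_im_l}{n_l}-\frac{m_im_l}{n_l}=0,$$

and for every $l$,

$$\sum_j\omega_jg_j(l)^2=\frac{m_l^2}{n_l}+\frac{n_{l-1}m_l}{n_l}=m_l .$$

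This proves part 1. ∎ (Lemma 11)

**Proof of Lemma 16.** For $0\le i\le r$, let process $i$ use the given rule at steps $j>i$ and the true law at steps $j\le i$. Process $r$ is i.i.d., and process 0 is the one in the statement. Fix a $k$-sparse set $A$. We show that $\prod_{l\in A}X_l$ has the same mean in processes $i$ and $i-1$.

In both processes, condition on all draws up to and including $S_{n_i}$. The remaining steps use true laws, so the first $n_i$ trials form a uniform string with $S_{n_i}$ ones. The block $(n_i,n_{i+1}]$ is filled independently with $S_{n_{i+1}}-S_{n_i}$ ones, and later blocks do not involve $S_{n_i}$.

By (2), the conditional mean of the product is a polynomial in $S_{n_i}$ of degree at most $|A\cap[1,n_{i+1}]|\le k(n_{i+1})$. Its coefficients are determined before step $i$. It therefore has the same mean under an admissible law as under the true one. ∎ (Lemma 16)

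**Proof of Lemma 17.** Fix $r$, and choose numbers $0\le\pi_j\le\eta/(2K_j)$ with

$$\sum_{j\le r}\pi_j=\min\Big\{\frac12-\eta,\ \frac\eta2\sum_{j\le r}\frac1{K_j}\Big\}.$$

For $p\in J$ we define the steps of Lemma 16 in the order $j=r,\ldots,1$, together with decoys $E_j^\pm$ of probability exactly $\pi_j$.

Suppose the steps above $j$ are defined. Let $G_j$ be the event that no decoy has occurred yet and $|S_{n_{j+1}}-pn_{j+1}|\le\sqrt{n_{j+1}/\eta}$. Completing the process with true steps and applying Lemma 16 shows that $S_{n_{j+1}}$ has the binomial mean and variance. By Chebyshev's inequality,

$$\Pr[G_j]\ge1-\eta-2\sum_i\pi_i\ge\eta .$$

Outside $G_j$, use the true law. On $G_j$, use the average of the two admissible laws in the hypothesis, which is again admissible.

Put $\beta=\pi_j/\Pr[G_j]\le1/(2K_j)$. The averaged law is a mixture of a point mass at $a_+$ with weight $\beta$, a point mass at $a_-$ with weight $\beta$, and a remainder. Let $E_j^\pm$ be the event that $G_j$ occurs and the corresponding point mass is selected.

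These events are pairwise disjoint and have probability $\pi_j$ each. After a decoy all steps are true. So, given $E_j^\pm$, the first $n_j$ trials form a uniform string with $\lfloor n_j(p\pm h_j)\rfloor$ ones. Apply Lemma 10 and let $r\to\infty$. ∎ (Lemma 17)
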